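\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tM}{\tau_{\mathrm M}}
\newcommand{\tG}{\tau_{\mathrm G}}
\newcommand{\vM}{v_{\mathrm M}}
\newcommand{\vG}{v_{\mathrm G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the speed of the Metropolis algorithm with fixed-order updates:\\ equivalence with Gibbs sampling for Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulations of Ising models commonly run the Metropolis algorithm in sweeps that visit the sites in a fixed order. This chain is not reversible, it accepts every flip that leaves the energy unchanged, and it can have locked states from which it moves deterministically. Known comparisons with Gibbs sampling break down in the presence of such flips. We determine the relaxation time of the unmodified algorithm up to constant factors, at every temperature and for every update order, for Ising models on connected graphs of bounded degree without long unbranched paths. Outside the locked states it is of order $\tG+1/\kappa$, where $\tG$ is the relaxation time of random-site Gibbs sampling and $\kappa$ measures how close an unlocked state can come to being locked. For the usual lattice models the second term is bounded, and the integrated autocorrelation times of every observable are comparable as well. Thus, the two algorithms have the same dynamic critical exponents. In particular, Metropolis sweeps mix in polynomial time from every unlocked state of the critical two-dimensional Ising model.
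\end{abstract}

\section{Introduction}

The Metropolis algorithm \citep{metropolis} and Gibbs sampling \citep{geman} are the two standard ways to sample an Ising model or a Boltzmann machine one variable at a time. Most of the theory concerns Gibbs sampling at randomly chosen sites, also called Glauber dynamics. Many simulations instead use the Metropolis rule and sweep through the sites in a fixed order. One expects the theory to carry over, so that the two algorithms slow down at the same temperatures and with the same critical exponents. However, a Metropolis sweep need not even be ergodic \citep{friedberg}. The cause is the occurrence of \emph{ties}, that is, flips that do not change the probability of the state and are therefore always accepted.

\citet{bfi21}, extending \citet{bfi13}, proved that the sweep is ergodic if there are no ties, or if the rule is modified to accept them with probability $1/2$. Their theorem gives no rate of convergence. It also does not cover the unmodified algorithm for the square-lattice Ising model without external field, where ties occur at a positive fraction of the sites.

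We prove that the unmodified algorithm, started outside an explicit and exponentially unlikely set of states, relaxes at the same speed as Gibbs sampling up to constant factors and one explicit correction term. The constants depend neither on the size of the model nor on the update order. No decay of correlations is assumed, so the result includes critical points, low temperatures and $\pm J$ spin glasses.

Section~\ref{sec:main} states the result and Section~\ref{sec:proof} proves it. Section~\ref{sec:examples} applies it to lattice models, and Section~\ref{sec:conclusions} concludes.

\section{Main result}\label{sec:main}

Let $\Omega=\{-1,+1\}$ and consider the distribution
\[
p(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i h_ix_i\Big),\qquad x\in\Omega^n,
\]
where $J$ is symmetric with zero diagonal. Sites $i$ and $j$ are neighbors in the graph $G$ if $J_{ij}\ne0$. Throughout we assume:
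\begin{itemize}
\item[(A1)] $G$ is connected, its degrees are at most $\Delta$, and every site is within distance $\rho$ of a site of degree at least three.
\item[(A2)] $|J_{ij}|\ge a>0$ on every edge, and $|h_i|+\sum_j|J_{ij}|\le b$ at every site.
\end{itemize}
The letters $c$ and $C$ denote positive constants that depend only on $\Delta$, $\rho$ and $b$. They may change from line to line. Expectations, norms and inner products are taken with respect to $p$.

Let $x^i$ be the state $x$ with site $i$ flipped, let $\bar x=-x$, and let $m_i(x)=h_i+\sum_jJ_{ij}x_j$ be the local field. The standard Metropolis operator $T_i$ moves from $x$ to $x^i$ with probability
\[
\min\{1,p(x^i)/p(x)\}=\min\{1,e^{-2x_im_i(x)}\}
\]
and otherwise stays at $x$. We number the sites in the order in which they are updated, which is arbitrary. One sweep has the transition matrix $T=T_1\cdots T_n$. Its adjoint $T^*=T_n\cdots T_1$ is the sweep in reverse order, and $p(x)T(x,y)=p(y)T^*(y,x)$.

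To describe the obstruction to ergodicity, define the skew-symmetric matrix $A$ by $A_{ij}=J_{ij}$ for $j<i$ and $A_{ij}=-J_{ij}$ for $j>i$. Put
\[
s_i(x)=(Ax)_i,\qquad w_i(x)=|h_i|+|s_i(x)|,\qquad w(x)=\sum_iw_i(x).
\]
If a sweep starts at $x$ and has accepted all proposals so far, then site $i$ sees the local field $h_i-s_i(x)$. In the reverse sweep it sees $h_i+s_i(x)$. Hence
\begin{equation}\label{eq:allflip}
T(x,\bar x)\ge e^{-2w(x)},\qquad T^*(x,\bar x)\ge e^{-2w(x)},\qquad w(\bar x)=w(x).
\end{equation}
We call $x$ \emph{locked} if $w(x)=0$, and write $Z$ for the set of locked states. From a locked state the chain alternates between $x$ and $\bar x$ forever. Since $Z$ is closed under both $T$ and $T^*$, so is its complement $Z^c$. The set $Z$ is empty unless $h=0$, and we will see that always $p(Z)\le e^{-cn}$. Let
\[
\kappa=\min_{x\notin Z}w(x),\qquad H=\{f:\Omega^n\to\mathbb R\mid f=0\text{ on }Z,\ \E f=0\}.
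\]
Both $T$ and $T^*$ map $H$ to itself. Any observable is brought into $H$ by subtracting its mean on $Z^c$ and setting it to zero on $Z$. This does not change its autocorrelations along the chain on $Z^c$.

We measure the speed of the Metropolis algorithm by its relaxation time and by the summed autocovariances of $f\in H$,
\[
\tM=\min\{k\ge1:\|T^kf\|\le\|f\|/e\text{ for all }f\in H\},\qquad
\vM(f)=\sum_{k\ge0}\ip{f}{T^kf}.
\]
For Gibbs sampling, let $P_i$ be the conditional expectation given all sites except $i$, and put $Q_i=I-P_i$ and $\cL=\sum_iQ_i$. Then $e^{-t\cL}$ is the Gibbs sampler that updates each site at rate one, so one unit of time costs as much as one sweep. With $\cE(f)=\ip{f}{\cL f}=\sum_i\|Q_if\|^2$, the corresponding quantities are
\[
\tG=\max_{f\text{ nonconstant}}\frac{\operatorname{Var}(f)}{\cE(f)},\qquad
\vG(f)=\|f\|^2+\int_0^\infty\ip{f}{e^{-t\cL}f}\,dt=\|f\|^2+\ip{f}{\cL^{-1}f}.
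\]
The choice $f=x_1$ shows $\tG\ge1$. Up to the convention for lag zero, $\vM(f)/\|f\|^2$ and $\vG(f)/\|f\|^2$ are the integrated autocorrelation times of $f$.

For updates at random sites, the two rules are compared by the theorem of \citet{peskun}. For fixed-order updates the question is old; see \citet{neal} and \citet{bfi21}. \citet{diaconisram} solved certain Metropolis sweeps exactly, including those for independent spins. Fixed-order and random-order \emph{Gibbs} sampling are compared up to polynomial factors by \citet{gaitonde}. On graphs of bounded degree, \citet{blanca} show that Gibbs sweeps lose at most a constant factor in relaxation time. \citet{kwon} treat general local updates, with a loss polynomial in $n$, under the condition $\max_i\|T_i-P_i\|<1$. A single tie at site $i$ makes $\|T_i-P_i\|=1$, so their result does not apply to the models that motivate the question. We prove:

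\begin{theorem}\label{thm:main}
Under (A1) and (A2), for every update order,
\begin{equation}\label{eq:relax}
c\,\Big(a\,\tG+\frac1\kappa\Big)\le\tM\le C\,\Big(\frac{\tG}{a}+\frac1\kappa\Big).
\end{equation}
Moreover, for every $f\in H$,
\begin{equation}\label{eq:var}
c\,a\,\vG(f)\le\vM(f)\le C\,\Big(\frac{\vG(f)}{a}+\E\Big[\one_{Z^c}\frac{f^2}{w}\Big]\Big).
\end{equation}
\end{theorem}

The upper bounds say that ties cause no slowdown beyond that of the nearly locked states. The lower bounds say that neither the deterministic moves nor the lack of reversibility gain more than a constant factor. For uniform coupling strength the correction terms can be dropped, and the dependence of $\tM$ on weak couplings is sharp:

\begin{corollary}\label{cor:uniform}
Assume (A1), $h=0$, and $|J_{ij}|=\beta\in(0,\beta_0]$ on every edge. With constants depending only on $\Delta$, $\rho$ and $\beta_0$,
\[
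c\,\tG/\beta\le\tM\le C\,\tG/\beta,\qquad c\,\beta\,\vG(f)\le\vM(f)\le C\,\vG(f)/\beta\quad\text{for all }f\in H.
\]
\end{corollary}

\citet{bfi21} computed spectral gaps for $3\times3$ lattices. Let $\gamma_{\mathrm M}$ be one minus the largest modulus of an eigenvalue of $T$ on $H$. Since $\gamma_{\mathrm M}\ge1-e^{-1/\tM}$, Theorem~\ref{thm:main} bounds this gap from below for every order. A matching upper bound is not automatic for a non-reversible chain. We prove it for the chessboard order in Appendix~\ref{app:gap}.

\begin{theorem}\label{thm:gap}
Assume (A1) and (A2), with $a$ chosen so that $a\le\kappa$. Let $G$ be bipartite, and let one color class be updated before the other. Then $\gamma_{\mathrm M}\tG$ is bounded above and below by positive constants depending only on $\Delta$, $\rho$, $a$ and $b$.
\end{theorem}

The proof of Theorem~\ref{thm:main} starts from the idea of \citet[Lemma~1]{bfi21} to follow the sweep in which every flip is accepted. We make this idea local and quantitative by peeling off commuting updates, as \citet{blanca} do for Gibbs sweeps. The outcome is a kinetically constrained spin model. Spectral gaps of such models were obtained by \citet{cmrt08,cmrt09} for product measures and weak interactions. We need a comparison at arbitrary temperature, and obtain it by combining a Hardy inequality with an identity of Bochner type \citep[cf.][]{boudou}. For the lower bounds we verify a sector condition, a standard tool for non-reversible chains \citep{klo}.

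\section{Proof of main result}\label{sec:proof}

The proof has five steps. First, we show that two sweeps control the effect of flipping site $i$ wherever $w_i$ is not small. Second, we show that such flips connect all relevant states of a bounded region. Third, we control states in which the nearest such flip is far away. Fourth, we combine these facts to approximate any slowly varying function of the Metropolis chain by a slowly varying function of the Gibbs sampler. Finally, we bound the non-reversible part of the sweep.

We begin with some notation. Let $N[i]$ consist of $i$ and its neighbors. Put $F_if(x)=f(x^i)$ and $\nabla_i=F_i-I$. Every single-site conditional probability lies in $[\eta,1-\eta]$, where $\eta=1/(1+e^{2b})$. Therefore $\|F_i\|\le e^b$, and
\[
\eta\,|\nabla_if|\le|Q_if|\le|\nabla_if|\quad\text{pointwise}.
\]
The $Q_i$ are orthogonal projections. Each $Q_i$ commutes with multiplication by any function that does not depend on $x_i$, and with $Q_j$ for $j\notin N[i]$.

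Let $\alpha_i=e^{-2|m_i|}$, which does not depend on $x_i$. The Metropolis flip probability is $1+\alpha_i$ times the Gibbs flip probability, so $T_i=P_i-\alpha_iQ_i$. Since $|m_i|\le b$, this gives
\begin{equation}\label{eq:loss}
\|f\|^2-\|T_if\|^2=\E[(1-\alpha_i^2)(Q_if)^2]\ge c\,\E[|m_i|(\nabla_if)^2].
\end{equation}
Further, $(F_i-T_i)f$ equals $\nabla_if$ times the rejection probability, which is at most $\min\{1,2|m_i|\}$. Hence
\begin{equation}\label{eq:flip}
\|(T_i-F_i)f\|^2\le C\,(\|f\|^2-\|T_if\|^2).
\end{equation}

The Dirichlet form of the sweep is $D(f)=\ip{f}{(I-T)f}=\frac12\E(f(X_0)-f(X_1))^2$, where $(X_k)$ is the chain started from $p$. Its square root is a seminorm. For $R\in\{T,T^*\}$ and $k\in\{1,2\}$, the triangle inequality gives
\begin{equation}\label{eq:dirichlet}
\|f-R^kf\|^2+\big(\|f\|^2-\|R^kf\|^2\big)=\E(f(X_0)-f(X_k))^2\le2k^2D(f).
\end{equation}
Both terms on the left are nonnegative.

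\paragraph{Basic lemma}
Define $W(f)=\sum_i\E[w_i(Q_if)^2]$.

\begin{lemma}\label{lem:basic}
For all functions $f$ and $g$:
\begin{align}
W\big((T^*)^2f\big)&\le C\,\big(\|f\|^2-\|(T^*)^2f\|^2\big),\tag{a}\\
\ip{f}{(I-T)g}^2&\le C\,\cE(f)\,\cE(g).\tag{b}
\end{align}
In particular, $D(f)\le C\cE(f)$.
\end{lemma}

\begin{proof}
For $t=1,\dots,2n$ let $j(t)\in\{1,\dots,n\}$ be congruent to $t$ modulo $n$. Put $f_0=f$, $f_t=T_{j(t)}f_{t-1}$ and $d_t=\|f_{t-1}\|^2-\|f_t\|^2$. Then $f_{2n}=(T^*)^2f$. Let $d^{(i)}$ be the sum of the $d_t$ with $j(t)\in N[i]$, so that
\begin{equation}\label{eq:sumd}
\sum_id^{(i)}\le(\Delta+1)(\|f\|^2-\|f_{2n}\|^2).
\end{equation}
Fix a site $i$, a time $t'$, and a function $\varphi_{t'}$ of the spins at the neighbors of $i$. For $t>t'$ put $\varphi_t=F_{j(t)}\varphi_{t-1}$. We claim that for $t'\le t\le2n$,
\begin{equation}\label{eq:transport}
\|\varphi_t\nabla_if_t\|^2\le C\big(\|\varphi_{t'}\nabla_if_{t'}\|^2+\|\varphi_{t'}\|_\infty^2\,d^{(i)}\big).
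\end{equation}
Consider one step, with $j=j(t)$. If $j\notin N[i]$, then $\varphi_t=\varphi_{t-1}$ and the contraction $T_j$ commutes with $\varphi_t\nabla_i$, so the norm on the left does not increase. If $j\in N[i]$, then
\[
\varphi_t\nabla_if_t=F_j(\varphi_{t-1}\nabla_if_{t-1})+\varphi_t\nabla_i(T_j-F_j)f_{t-1},
\]
because flips commute. By \eqref{eq:flip}, this has norm at most $e^b\|\varphi_{t-1}\nabla_if_{t-1}\|+C\|\varphi_{t'}\|_\infty\sqrt{d_t}$. The second case occurs at most $2(\Delta+1)$ times, which proves \eqref{eq:transport}.

For (a), take $\varphi_{t'}=|m_i|^{1/2}$, once with $t'=i-1$ and once with $t'=n+i-1$. In both cases site $i$ is updated next, so $\|\varphi_{t'}\nabla_if_{t'}\|^2\le Cd^{(i)}$ by \eqref{eq:loss}. In the first case the neighbors $j<i$ are flipped once up to time $2n$ and the neighbors $j>i$ twice, so $\varphi_{2n}^2=|h_i-s_i|$. In the second case only the neighbors $j>i$ are flipped, so $\varphi_{2n}^2=|h_i+s_i|$. As $w_i\le|h_i-s_i|+|h_i+s_i|$, we get $\E[w_i(\nabla_if_{2n})^2]\le Cd^{(i)}$. Now (a) follows from \eqref{eq:sumd}.

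For (b), we use $I-T=\sum_iT_1\cdots T_{i-1}(I-T_i)$ and $I-T_i=Q_i(1+\alpha_i)Q_i$ to obtain
\[
|\ip{f}{(I-T)g}|\le2\sum_i\|Q_if_{i-1}\|\,\|Q_ig\|.
\]
Apply \eqref{eq:transport} with $t'=0$, $t=i-1$ and $\varphi_0=1$. With \eqref{eq:sumd} and \eqref{eq:dirichlet}, this gives $\sum_i\|Q_if_{i-1}\|^2\le C(\cE(f)+D(f))$. Therefore
\[
\ip{f}{(I-T)g}^2\le C\,(\cE(f)+D(f))\,\cE(g).
\]
For $g=f$ this is a quadratic inequality that implies $D(f)\le C\cE(f)$. Substituting this bound proves (b).
\end{proof}

\paragraph{Reduction to a graph problem}
Call site $i$ \emph{free} in $x$ if $w_i(x)\ge a/2$, and let $\xi_i$ be the indicator of this event. A flip of a free site is called \emph{legal}. We use three facts.
\begin{itemize}
\item[(F1)] Whether $i$ is free depends only on the spins at its neighbors. In particular, the reverse of a legal flip is legal.
\item[(F2)] If $i$ is not free, then $|s_i|<a/2$, and flipping any one neighbor of $i$ makes $i$ free.
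\item[(F3)] Let $S$ be a set of sites with pairwise distances at least three, and let $U$ contain a neighbor of each of them. Given the spins outside $U$, the probability that no site of $S$ is free is at most $(1-\eta)^{|S|}$.
\end{itemize}
Fact (F2) holds because the flip changes $s_i$ by at least $2a$. For (F3), choose one neighbor in $U$ for each site of $S$ and condition on all other spins. Each site of $S$ is adjacent to exactly one chosen site. By (F2), at most one assignment of the chosen spins leaves no site of $S$ free. A greedy choice gives a set $S$ with $|S|\ge n/(\Delta^2+1)$, so (F3) also shows $p(Z)\le e^{-cn}$.

The Gibbs sampler restricted to legal flips is described by
\[
\cK=\sum_i\xi_iQ_i,\qquad K(f)=\ip{f}{\cK f}=\sum_i\|\xi_iQ_if\|^2\le\frac2a\,W(f).
\]
We call a set $U$ of sites \emph{branching} if it induces a connected subgraph in which some site has degree at least three. By (A1), the set of sites within distance $r$ of a nonempty connected set is branching whenever $r\ge\rho+1$. A \emph{fiber} of $U$ is the set of all states with prescribed spins outside $U$.

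\begin{lemma}\label{lem:graph}
Let $\Phi$ be a fiber of a branching set $U$. If $x,y\in\Phi$ both have a free site in $U$, then they are joined by legal flips at sites of $U$. Consequently, for every function $u$,
\begin{equation}\label{eq:local}
p(\Phi)\,(u(x)-u(y))^2\le(2/\eta)^{|U|+2}\sum_{j\in U}\E[\one_\Phi\,\xi_j(Q_ju)^2].
\end{equation}
\end{lemma}

\begin{proof}
A shortest path has at most $2^{|U|}$ steps, and each state of $\Phi$ has probability at least $\eta^{|U|}p(\Phi)$. So \eqref{eq:local} follows from the first claim by the Cauchy--Schwarz inequality. We prove the first claim by induction on $|U|$.

In the \textbf{base case}, $U$ consists of a site $o$ and three of its neighbors $l_1,l_2,l_3$, which may be adjacent to each other. Write the states of $\Phi$ as $(t,z)$, where $t$ is the spin at $o$ and $z\in\Omega^3$. Let $B\subset\Omega^3$ be the set of $z$ for which $o$ is not free. By (F2), no two elements of $B$ are adjacent in the cube $\Omega^3$.

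If $z\notin B$, a legal flip joins $(+1,z)$ and $(-1,z)$. If $z,z'\notin B$ differ only at $l_k$, then $l_k$ is free for at least one value of $t$, so these two pairs of states are joined. If $z\in B$ and $(t,z)$ has a free site in $U$, then flipping that site leads to some $z'\notin B$. It therefore suffices to join the components of $\Omega^3\setminus B$. If $|B|\le2$, there is only one component.

Suppose $|B|\ge3$. Three pairwise non-adjacent vertices of the cube are the neighbors $z^1,z^2,z^3$ of some vertex $z$. Put $\lambda_k=A_{ol_k}z_k$, so that $|\lambda_k|\ge a$ and $s_o(z^k)=s_o(z)-2\lambda_k$. Since $|s_o(z^k)|<a/2$ for all $k$, the $\lambda_k$ have the same sign. The only possible further element of $B$ is $\bar z$, and it is excluded by $|s_o(z^1)-s_o(\bar z)|=2|\lambda_2+\lambda_3|\ge4a$. Thus $|B|=3$, and $\Omega^3\setminus B$ has two components, one of which is $\{z\}$.

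Assume that these components are not joined. Then for $m\ne k$, the sites $l_k$ and $l_m$ are never both free in $(t,z^k)$. Each of them is free for at least one value of $t$. So there is a sign $t_k$ such that, in $(t,z^k)$, the site $l_k$ is free only for $t=t_k$ and the other two are free only for $t=-t_k$. Two of the three signs agree, say $t_1=t_2=t$. Then $l_2$ is free neither in $(t,z^1)$ nor, by (F1), in $(-t,z)$. The values of $s_{l_2}$ in these two states differ by $2tA_{l_2o}-2A_{l_2l_1}z_1$, which therefore has modulus less than $a$. Multiplying by $-z_2/2$, and repeating the argument with $1$ and $2$ exchanged, we find
\[
|t\lambda_2+A_{l_2l_1}z_1z_2|<a/2,\qquad|t\lambda_1+A_{l_1l_2}z_1z_2|<a/2.
\]
As $A$ is skew-symmetric, adding gives $|\lambda_1+\lambda_2|<a$. This is a contradiction, because $\lambda_1$ and $\lambda_2$ have the same sign.

Every branching set arises from such a quadruple by adding adjacent sites one at a time. In the \textbf{induction step}, let the claim hold for $U\supseteq\{o,l_1,l_2,l_3\}$, let $v\notin U$ have a neighbor in $U$, and consider a fiber of $U\cup\{v\}$. Let $M_\pm$ be the set of its states that have $x_v=\pm1$ and a free site in $U$. Each of $M_+$ and $M_-$ is connected by the induction hypothesis. If $v$ is the only free site of $U\cup\{v\}$, then flipping $v$ leads into $M_+\cup M_-$ by (F2). It remains to join $M_+$ to $M_-$.

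Choose $x$ uniformly from the fiber. Since always $|B|\le3$, the site $o$ fails to be free with probability at most $3/8$. This event does not depend on $x_o$, and given all other spins, $l_1$ fails to be free for at most one value of $x_o$. Thus $x$ has no free site in $U$ with probability at most $3/16$, and the same holds for $x^v$. By (F2), $v$ is free with probability at least $1/2>2\cdot3/16$. Hence some legal flip of $v$ joins $M_+$ to $M_-$.
\end{proof}

\paragraph{Distant free sites}
Lemma~\ref{lem:graph} expresses a flip of site $i$ by legal flips at bounded cost only if there is a free site near $i$. To treat the other states, let
\[
r_i(x)=\min\{\dist(i,j): j\notin N[i],\ j\text{ is free in }x\},
\]
with $\min\emptyset=\infty$. By (F1), $r_i$ does not depend on $x_i$. The following inequality of Hardy type reflects the tendency of free sites to spread.

\begin{lemma}\label{lem:hardy}
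There is an integer $r_0\ge\rho+1$, depending only on $\Delta$, $\rho$ and $b$, such that for all sites $i$ and functions $u$,
\[
\E[\one_{\{r_0<r_i<\infty\}}u^2]\le\E[\one_{\{r_i\le r_0\}}u^2]+C\sum_{j\notin N[i]}\|\xi_jQ_ju\|^2.
\]
\end{lemma}

\begin{proof}
Let $r_0=\ell+\rho+3$, with $\ell$ chosen below. For a site $v$ with $k=\dist(i,v)\ge\rho+4$, define
\begin{align*}
S_v&=\{j:\dist(v,j)\le\ell,\ \dist(i,j)=k+\dist(v,j)\},\\
\Lambda_v&=\{x:r_i(x)=k+\ell\text{ and some site of }S_v\text{ is free in }x\}.
\end{align*}
The events $\Lambda_v$ cover $\{r_0<r_i<\infty\}$. To see this, take a shortest path from $i$ to a free site at distance $r_i$, and let $v$ lie $\ell$ steps before its end. The set $S_v$ is connected. Let $U_v$ be the set of sites within distance $\rho+1$ of $S_v$. It is branching, disjoint from $N[i]$, and contained in the ball of radius $\ell+\rho+1$ around $v$.

Let $\Phi$ be a fiber of $U_v$ that meets $\Lambda_v$, and let $\Gamma_{v,\Phi}$ be the set of states in $\Phi$ in which $v$ is free. By (F3), $p(\Gamma_{v,\Phi})\ge\eta\,p(\Phi)$. Since $\Lambda_v\ne\emptyset$, the set $S_v$ contains a shortest path $v=v_0,\dots,v_\ell$. On $\Lambda_v$ none of $v_0,\dots,v_{\ell-1}$ is free. Applying (F3) to every third of these sites gives $p(\Lambda_v\cap\Phi)\le\varepsilon\,p(\Phi)$ with $\varepsilon=(1-\eta)^{\ell/3}$.

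Now average the inequality $u(x)^2\le2u(y)^2+2(u(x)-u(y))^2$ over $y\sim p(\cdot\mid\Gamma_{v,\Phi})$, and sum it over $x\in\Lambda_v\cap\Phi$ with weights $p(x)$. By \eqref{eq:local},
\begin{equation}\label{eq:hardystep}
\E[\one_{\Lambda_v\cap\Phi}u^2]\le\frac{2\varepsilon}{\eta}\,\E[\one_{\Gamma_{v,\Phi}}u^2]+C_\ell\sum_{j\in U_v}\E[\one_\Phi\,\xi_j(Q_ju)^2],
\end{equation}
where $C_\ell$ also depends on $\ell$.

We claim that a state $y$ lies in $\Gamma_{v,\Phi}$ for at most $M=\Delta^{2\rho+5}$ such pairs $(v,\Phi)$, whatever the value of $\ell$. If it lies in one of them, then $r_i(y)<\infty$, and we fix a site $j$ that is free in $y$ with $\dist(i,j)=r_i(y)$. For any pair with $y\in\Gamma_{v,\Phi}$ we have $2\le\dist(i,j)\le k$. So $j$ is not free in the states of $\Lambda_v\cap\Phi$, and by (F1) it has a neighbor in $U_v$. Hence $\dist(j,j')\le\rho+2$ for some $j'\in S_v$. It follows that
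\[
k+\dist(v,j')=\dist(i,j')\le k+\rho+2,
\]
and thus $\dist(v,j)\le2\rho+4$. As $v$ and $y$ determine $\Phi$, the claim follows.

Choose $\ell$ so that $2M\varepsilon/\eta\le1/2$, and sum \eqref{eq:hardystep} over all pairs. Each site belongs to a bounded number of the sets $U_v$, so
\[
\E[\one_{\{r_0<r_i<\infty\}}u^2]\le\tfrac12\E[\one_{\{r_i<\infty\}}u^2]+C\sum_{j\notin N[i]}\|\xi_jQ_ju\|^2.
\]
Rearranging proves the lemma.
\end{proof}

\paragraph{Removing the constraint}
A direct comparison $\cE\le CK$ is false, even for functions that vanish on $Z$. If $f$ is the indicator of a state that differs from a locked state at one site, then $\cE(f)$ is of order $n\|f\|^2$, whereas $K(f)\le C\|f\|^2$. However, the comparison holds after a small change of $f$. Let $\omega=\min\{w,a\}$.

\begin{lemma}\label{lem:approx}
For every function $f$ there is a function $g$ with
\[
a\,\cE(g)+\E[\omega\,(f-g)^2]\le C\,W(f).
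\]
\end{lemma}

\begin{proof}
Let $Y\supseteq Z$ be the set of states without a free site. Let $\chi_i(x)$ be the indicator that neither $x$ nor $x^i$ lies in $Y$. Each $\chi_iQ_i$ is an orthogonal projection. Put $\cL'=\sum_i\chi_iQ_i$ and $\cE'(u)=\ip{u}{\cL'u}$.

\textbf{Step 1.} We show that there are positive constants $C_1,C_2$ such that, for all $u$,
\begin{equation}\label{eq:bochner}
\cE'(u)\le C_1\ip{\cL'u}{\cK u}+C_2K(u).
\end{equation}
Suppose that $r_i(x)\le r_0$, or that $r_i(x)=\infty$ and $\chi_i(x)=1$. Then both $x$ and $x^i$ have a free site in the ball $U$ of radius $r_0$ around $i$. By \eqref{eq:local}, these states contribute at most $C\sum_{j\in U}\|\xi_jQ_ju\|^2$ to $\|\chi_iQ_iu\|^2$. For the remaining states we apply Lemma~\ref{lem:hardy} to the function $Q_iu$. Summing over $i$ yields
\[
\cE'(u)\le CK(u)+C\sum_i\sum_{j\notin N[i]}\|\xi_jQ_jQ_iu\|^2.
\]
For $j\notin N[i]$, the projections $Q_i$ and $\xi_jQ_j$ commute, and $\chi_i\xi_j=\xi_j$. Therefore $\|\xi_jQ_jQ_iu\|^2=\ip{\chi_iQ_iu}{\xi_jQ_ju}$, and the double sum equals
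\[
\ip{\cL'u}{\cK u}-\sum_i\sum_{j\in N[i]}\ip{\chi_iQ_iu}{\xi_jQ_ju}\le\ip{\cL'u}{\cK u}+(\Delta+1)\sqrt{\cE'(u)K(u)}.
\]
Using $C\sqrt{\cE'K}\le\frac12\cE'+\frac12C^2K$, we obtain \eqref{eq:bochner}.

\textbf{Step 2.} Let $\theta=1/(2C_1)$, and let $g$ be the projection of $f$ onto the eigenspaces of $\cK$ with eigenvalues at most $\theta$. Then $K(g)\le K(f)$ and $\|f-g\|^2\le K(f)/\theta$. Put $g_t=e^{t\cK}g$ and $\phi(t)=\cE'(g_t)$. We have $K(g_t)\le e^{2\theta t}K(g)$, so \eqref{eq:bochner} gives
\[
\phi'(t)=2\ip{\cL'g_t}{\cK g_t}\ge4\theta\phi(t)-4\theta C_2e^{2\theta t}K(g).
\]
Since $\|g_t\|\le e^{\theta t}\|g\|$, we also have $e^{-4\theta t}\phi(t)\to0$. Integrating the derivative of $e^{-4\theta t}\phi(t)$ over $[0,\infty)$ yields $\cE'(g)\le2C_2K(g)$. Altogether,
\begin{equation}\label{eq:offY}
\cE'(g)+K(g)+\E[\one_{Y^c}(f-g)^2]\le CK(f)\le\frac Ca\,W(f).
\end{equation}

\textbf{Step 3.} The left side of \eqref{eq:offY} does not depend on the values of $g$ on $Y$. By (F2), $z\in Y$ implies $z^i\notin Y$ for all $i$. We may therefore redefine $g(z)=g(z^1)$ for $z\in Y$. Then
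\[
\cE(g)\le\cE'(g)+C\sum_{z\in Y}\sum_ip(z)\,(g(z^i)-g(z^1))^2.
\]
Each state $y\notin Y$ has at most $\Delta$ representations $y=z^i$ with $z\in Y$, because $i$ must be adjacent to any given free site of $y$.

If $\dist(i,1)\ge3$, then the neighbors of site $1$ are free in $(z^i)^1$, so this state is not in $Y$. We use
\[
(g(z^i)-g(z^1))^2\le2(\nabla_1g(z^i))^2+2(\nabla_ig(z^1))^2.
\]
Both differences occur in $\cE'(g)$ with weights at least $c\,p(z)$, and each is used a bounded number of times. These sites $i$ thus contribute at most $C\cE'(g)$. If $\dist(i,1)\le2$, then both $z^i$ and $z^1$ have a free site in the ball of radius $\rho+3$ around site $1$. By \eqref{eq:local}, these boundedly many sites contribute at most $CK(g)$. Hence $a\,\cE(g)\le CW(f)$.

\textbf{Step 4.} As $\omega\le a$, \eqref{eq:offY} gives $\E[\one_{Y^c}\,\omega\,(f-g)^2]\le CW(f)$. On $Z$ we have $\omega=0$. For $z\in Y\setminus Z$ put $\omega_i(z)=\omega(z)w_i(z)/w(z)$, so that $\sum_i\omega_i=\omega$ and $\omega_i\le\min\{w_i,a\}$. Multiply
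\[
(f-g)(z)^2\le3(\nabla_if(z))^2+3(f-g)(z^i)^2+3(\nabla_ig(z))^2
\]
by $p(z)\omega_i(z)$, and sum over $z$ and $i$. The three terms give at most $CW(f)$, $Ca\,\E[\one_{Y^c}(f-g)^2]$ and $Ca\,\cE(g)$, respectively. For the second we used the count of representations from Step~3. Each of the three bounds is at most $CW(f)$.
\end{proof}

\paragraph{A sector condition}
We now return to the Dirichlet form of the sweep.

\begin{lemma}\label{lem:sector}
For every function $u$ there is a function $g$ with
\begin{equation}\label{eq:split}
a\,\cE(g)+\E[\omega\,(u-g)^2]\le C\,D(u).
\end{equation}
Moreover, for all functions $\varphi$ and $u$,
\begin{equation}\label{eq:sector}
\ip{\varphi}{(I-T)u}^2\le\frac Ca\,\cE(\varphi)\,D(u).
\end{equation}
\end{lemma}

\begin{proof}
Let $f=(T^*)^2u$. By Lemma~\ref{lem:basic}(a) and \eqref{eq:dirichlet}, both $W(f)$ and $\|u-f\|^2$ are at most $CD(u)$. Applying Lemma~\ref{lem:approx} to $f$ gives \eqref{eq:split}, since $\omega\le a\le b$.

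Write $u=g+r$. By Lemma~\ref{lem:basic}(b), $\ip{\varphi}{(I-T)g}$ satisfies the bound in \eqref{eq:sector}, and $D(r)\le2D(u)+2D(g)\le CD(u)/a$. Let $\pi(x,y)=p(x)T(x,y)$. Both marginals of $\pi$ equal $p$, so
\[
\ip{\varphi}{(I-T)r}=\sum_{x,y}\pi(x,y)\,(\varphi(y)-\varphi(x))\,r(y).
\]
Split $\pi=\pi_0+\pi_1$ with $\pi_0(x,y)=\min\{\pi(x,y),\pi(y,x)\}$. By symmetry, the contribution of $\pi_0$ is
\[
\frac12\sum_{x,y}\pi_0(x,y)(\varphi(y)-\varphi(x))(r(y)-r(x)),
\]
which has modulus at most $\sqrt{D(\varphi)D(r)}$. By \eqref{eq:allflip}, $\pi_0(\bar y,y)\ge p(y)e^{-2w(y)}$. Hence
\[
\sum_x\pi_1(x,y)\le p(y)\min\{1,2w(y)\}\le\frac Ca\,p(y)\,\omega(y).
\]
By the Cauchy--Schwarz inequality, the square of the contribution of $\pi_1$ is at most $(C/a)\,D(\varphi)\,\E[\omega r^2]$. With \eqref{eq:split} and $D(\varphi)\le C\cE(\varphi)$, this proves \eqref{eq:sector}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
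We first prove the \textbf{upper bounds}. For $f\in H$ let
\[
V(f)=\frac{\ip{f}{\cL^{-1}f}}a+\E\Big[\one_{Z^c}\frac{f^2}\omega\Big]
\le\frac{\vG(f)}a+\E\Big[\one_{Z^c}\frac{f^2}w\Big]
\le\Big(\frac{2\tG}a+\frac1\kappa\Big)\|f\|^2.
\]
Since $f$ has mean zero and vanishes on $Z$, the Cauchy--Schwarz inequality applied to $\ip fu=\ip fg+\ip f{u-g}$ shows that for all $u$ and $g$,
\begin{equation}\label{eq:dual}
\ip fu^2\le V(f)\,\big(a\,\cE(g)+\E[\omega(u-g)^2]\big).
\end{equation}
Given $f_0\in H$, take $u=f=(T^*)^2f_0$. Lemma~\ref{lem:approx} and Lemma~\ref{lem:basic}(a) yield
\[
\|f\|^2\le R\,(\|f_0\|^2-\|f\|^2),\qquad R=C\,(\tG/a+1/\kappa).
\]
So $(T^*)^2$, and hence its adjoint $T^2$, has norm at most $\sqrt{R/(1+R)}$ on $H$. As $R\ge c$, it follows that $\tM\le CR$.

In particular, $I-T$ is invertible on $H$. For $f\in H$ put $u=(I-T)^{-1}f$, so that $\vM(f)=\ip fu=D(u)$. Now \eqref{eq:dual} and \eqref{eq:split} give $\vM(f)^2\le C\,V(f)\,\vM(f)$, which implies the upper bound in \eqref{eq:var}.

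For the \textbf{lower bounds}, keep this $u$ and let $\varphi=\cL^{-1}f$. Then $\cE(\varphi)=\ip{\varphi}{f}=\ip{\varphi}{(I-T)u}$, so \eqref{eq:sector} gives $\ip{f}{\cL^{-1}f}\le CD(u)/a$. Also $\|f\|^2=\|u-Tu\|^2\le2D(u)$ by \eqref{eq:dirichlet}. This proves the lower bound in \eqref{eq:var}.

Next we show $\tM\ge c\,a\,\tG$. As $\tM\ge1$ and $a\le b$, we may assume that $\tG$ exceeds a large constant. Let $\psi$ have mean zero, norm one and $\cE(\psi)=1/\tG$. Put
\begin{equation}\label{eq:slow}
\mu=\E[\psi\mid Z^c],\qquad f=(\psi-\mu)\one_{Z^c}\in H.
\end{equation}
Comparing $\psi(z)$ with $\psi(z^1)$ for $z\in Z$, and using $z^1\notin Z$, we get
\[
1\le\|\psi-\mu\|^2\le C\|f\|^2+C\cE(\psi).
\]
Thus $\|f\|^2\ge c$. Further, $\|f\|^4=\ip f\psi^2\le\ip{f}{\cL^{-1}f}/\tG$. The definition of $\tM$ gives $\vM(f)\le\sum_ke^{-\lfloor k/\tM\rfloor}\|f\|^2\le2\tM\|f\|^2$. Therefore
\[
c\,\tG\|f\|^2\le\vG(f)\le\frac Ca\,\vM(f)\le\frac Ca\,\tM\|f\|^2.
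\]

It remains to show $\tM\ge c/\kappa$. Choose $z$ with $w(z)=\kappa$ and let $q=p(z\mid Z^c)$. Some $w_i(z)$ is positive, so $z^i\notin Z$ and $q\le1-\eta$. For $f=\one_{\{z\}}-q\one_{Z^c}\in H$ and $k=2\tM$,
\[
e^{-2}\ge\frac{\ip f{T^kf}}{\|f\|^2}=1-\frac{1-T^k(z,z)}{1-q}\ge1-\frac{4\kappa\tM}{\eta},
\]
because $T^k(z,z)\ge e^{-2k\kappa}$ by \eqref{eq:allflip}. This completes the proof of \eqref{eq:relax}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Take $a=\beta$ and $b=\Delta\beta_0$. The values of $w$ are integer multiples of $\beta$, so $w\ge\beta$ on $Z^c$. Theorem~\ref{thm:main} now gives all claims except $\tM\ge c\tG/\beta$ for $\beta<1/(2\Delta)$.

In that range, changing one spin changes the conditional probability at a neighbor by at most $\tanh\beta$. Path coupling then gives $1/\tG\ge1-\Delta\tanh\beta\ge1/2$ \citep[Theorem~13.1 and the proof of Theorem~15.1]{levinperes}. The function $f=x_1\one_{Z^c}$ lies in $H$ by symmetry. Each proposal at site $1$ is rejected with probability at most $2\Delta\beta$, so $|T^kf|\ge1-4\Delta\beta k$ on $Z^c$. Hence $\tM\ge c/\beta\ge c\tG/(2\beta)$.
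\end{proof}

\section{Examples}\label{sec:examples}

Consider the Ising model with couplings $\pm\beta$ and no external field on a torus or box of side $L\ge3$ in dimension $d\ge2$. Condition (A1) holds with $\rho=1$ and $\Delta=2d$. The boundary of the box may be free or fixed, since fixed boundary spins act as fields that are integer multiples of $\beta$. In all these cases $w\ge\beta$ on $Z^c$. For fixed $\beta>0$, Theorem~\ref{thm:main} shows that
\[
\tM/\tG\qquad\text{and}\qquad\vM(f)/\vG(f)
\]
are bounded above and below, uniformly in $L$, in the update order, and in $f\in H\setminus\{0\}$. Thus, at the critical point, $\log\tM/\log L$ and $\log\tG/\log L$ have the same limit points. The same holds for the exponents of the integrated autocorrelation times. For the chessboard order on a box or an even torus, Theorem~\ref{thm:gap} extends this to the spectral gap.

Bounds on $\tG$ also give bounds in total variation. Let $p^*=p(\cdot\mid Z^c)$, which differs from $p$ by $p(Z)\le e^{-cn}$. For $x\notin Z$, applying $(T^*)^k$ to $\one_{\{x\}}/p^*(x)-\one_{Z^c}\in H$ shows
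\[
\|T^k(x,\cdot)-p^*\|_{\mathrm{TV}}\le\eta^{-n/2}e^{-\lfloor k/\tM\rfloor}.
\]
So $Cn\tM$ sweeps suffice from every unlocked state. For the two-dimensional ferromagnet at the critical coupling $\beta_c$, \citet{lubetzkysly} proved that $\tG$ is bounded by a polynomial in $L$ under free, fixed or periodic boundary conditions. Hence the standard Metropolis algorithm mixes in polynomial time in this setting, for every update order. On the two-dimensional torus, $\tG$ is bounded for $\beta<\beta_c$ and exponential in $L$ for $\beta>\beta_c$ (see the references in that paper). The same therefore holds for $\tM$.

\citet{bfi21} and \citet{weigel} observed numerically that Metropolis sweeps become slow at weak coupling. Corollary~\ref{cor:uniform} identifies the rate: for small $\beta$ the relaxation time is of order $1/\beta$, uniformly in $L$.

Finally, the term $1/\kappa$ can dominate. Take the ferromagnet on the two-dimensional torus with even $L$ and the chessboard order. Without a field, the state whose rows alternate in sign is locked. Now add a field $0<\varepsilon<\beta$ at every site. This removes all ties, so the chain is ergodic by \citet{bfi21}. Here $\kappa=\varepsilon L^2$, and for fixed $\beta$ Theorem~\ref{thm:main} shows that $\tM$ is of order $\tG+1/(\varepsilon L^2)$. Breaking the ties by a very small perturbation thus turns locked states into long-lived ones.

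\section{Conclusions}\label{sec:conclusions}

For Ising models satisfying (A1) and (A2), the relaxation time of the standard Metropolis algorithm with fixed-order updates is determined up to constants by two quantities: the relaxation time of Gibbs sampling and the parameter $\kappa$. For the usual lattice models only the first matters. Results on the relaxation of Glauber dynamics then transfer in both directions to Metropolis sweeps. The only precaution is to start in a state with $w(x)>0$, which can be checked at the cost of one sweep.

The constants in our proof are large and grow with the coupling strength, so the theorem does not decide which algorithm is faster for a particular model. We also leave open the order of the worst-case mixing time in total variation. Appendix~\ref{app:counter} shows that it can be much larger than that of Gibbs sampling. Interactions of higher order and graphs of unbounded degree are not covered.

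\appendix

\section{Spectral gap for the chessboard order}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
In this proof constants may also depend on $a$. The lower bound follows from Theorem~\ref{thm:main}. For the upper bound we may assume that $\tG$ is large, because $\gamma_{\mathrm M}\le1$. We find a real eigenvalue near one by counting the negative eigenvalues of a family of self-adjoint operators.

Write $T=R_1R_2$, where $R_k$ is the product of the commuting operators $T_i$ over one color class. Each $R_k$ is a self-adjoint contraction, and it is invertible because $\alpha_i>0$. For this order, $Z$ is either empty, or $h=0$ and $Z$ consists of the states in which all local fields vanish. On such a state $R_k$ flips one color class, which gives another such state. So $Z$ and, by reversibility, $Z^c$ are closed under $R_k$. In particular, $R_k$ maps $H$ to itself.

Let $D_k(u)=\ip u{(I-R_k)u}$. For numbers $\lambda_i\in[-1,1]$ we have $1-\prod_i\lambda_i\le\sum_i(1-\lambda_i)$. Diagonalizing the commuting $T_i$ simultaneously, we get
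\begin{equation}\label{eq:Dk}
D_k(u\one_{Z^c})\le D_k(u)\le2\cE(u).
\end{equation}
Since $a\le\kappa$, we have $\omega=a$ on $Z^c$. For $u\in H$ and $g$ as in \eqref{eq:split}, it follows that
\begin{equation}\label{eq:D2}
D_2(u)\le2D_2(g\one_{Z^c})+4\|(u-g)\one_{Z^c}\|^2\le C_0D(u)
\end{equation}
for some constant $C_0$.

On $H$ consider the self-adjoint operators
\[
M(\nu)=R_2-\nu R_2R_1R_2=R_2(I-\nu T),\qquad\nu\ge0.
\]
Let $\mathcal N\subset H$ be spanned by the eigenvectors of $M(0)=R_2$ with negative eigenvalues. Let $v\in\mathcal N$ and $y=R_2v$, and put $B_k=I+R_k$. For $\lambda\in[-1,0)$ we have $1/\lambda\le-1-(1+\lambda)$, so
\[
\ip v{M(1)v}=\ip y{R_2^{-1}y}-\ip y{R_1y}\le-\ip y{B_1y}-\ip y{B_2y}.
\]
The identity $I-T=B_1+B_2-B_1B_2$ and the bound $\|B_ky\|^2\le2\ip y{B_ky}$ give $D(y)\le2\ip y{B_1y}+2\ip y{B_2y}$. As $y\in\mathcal N$, we also have $\|y\|^2\le D_2(y)\le C_0D(y)$ by \eqref{eq:D2}. Thus $\ip v{M(1)v}\le-\|y\|^2/(2C_0)$, and for $0\le\sigma\le1/(4C_0)$,
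\[
\ip v{M(1+\sigma)v}\le-\|y\|^2/(4C_0).
\]

Now let $f$ be the function from \eqref{eq:slow}, scaled to norm one. By \eqref{eq:Dk}, $D_k(f)\le\delta$ with $\delta=C/\tG$. Hence $\|f-R_kf\|^2\le2\delta$ and $\|f-Tf\|\le\sqrt{8\delta}$. Moreover,
\[
\ip f{M(1)f}\le1-\|R_2f\|^2+D_1(R_2f)\le2\delta+2D_1(f)+4\|f-R_2f\|^2\le12\delta.
\]
For small $\delta$ this implies $\ip f{R_2R_1R_2f}\ge1-13\delta\ge1/2$. Therefore
\[
\ip f{M(1+\sigma)f}\le12\delta-\sigma/2,\qquad|\ip v{M(1+\sigma)f}|\le(\sqrt{8\delta}+\sigma)\|y\|.
\]
Choose $\sigma=(24+80C_0)\delta$. For small $\delta$ we have $\sigma\le1/(4C_0)$ and
\[
(\sqrt{8\delta}+\sigma)^2<10\delta=\frac{\sigma/2-12\delta}{4C_0}.
\]
So the quadratic form $(v,t)\mapsto\ip{v+tf}{M(1+\sigma)(v+tf)}$ is negative definite on $\mathcal N\times\mathbb R$. Thus $M(1+\sigma)$ has more negative eigenvalues than the invertible operator $M(0)$. By continuity, $M(\nu)$ is singular for some $\nu\in(0,1+\sigma)$. Then $1/\nu>1-\sigma$ is an eigenvalue of $T$ on $H$, and $\gamma_{\mathrm M}\le\sigma\le C/\tG$.
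\end{proof}

\section{Examples where the comparison fails}\label{app:counter}

\paragraph{Cycles}
The branching condition in (A1) cannot be dropped. Let $G$ be a cycle $v_1,\dots,v_n$ with couplings $\beta$ and no field, and let the update order be arbitrary. Put $e_k(x)=A_{v_kv_{k+1}}x_{v_k}x_{v_{k+1}}\in\{\pm\beta\}$, with indices modulo $n$. Then $x_{v_k}s_{v_k}(x)=e_k-e_{k-1}$. A flip of $v_k$ with $s_{v_k}\ne0$ therefore exchanges $e_{k-1}$ and $e_k$ and preserves $\Theta=\sum_ke_k$.

During a sweep, let $y$ be the current state with all sites visited so far flipped. An accepted proposal leaves $y$ unchanged. A rejected proposal at $i$ flips $y_i$, and is possible only if $s_i(y)\ne0$. The sweep ends in $\bar y$, and $\Theta(\bar y)=\Theta(y)$. So $\Theta$ is conserved by the chain. It takes at least $\lfloor n/2\rfloor$ values, and only the values $\pm n\beta$ belong to locked states. For large $n$ the chain is thus reducible even on $Z^c$.

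\paragraph{Worst-case total variation}
Theorem~\ref{thm:main} has no analogue for worst-case mixing times. Consider the ferromagnet without field on the two-dimensional torus with even $L$ and the chessboard order. Let $z$ be the locked state with alternating rows, and start from $z^v\notin Z$ for some site $v$. In each half-sweep, the region in which the chain differs from the deterministic orbit of $z$ grows by at most one step.

After $k\le L/8$ sweeps, all sites farther than $L/4+1$ from $v$ therefore still have local field zero, and none of them is free. For large $L$ there are at least $L^2/2$ such sites, so by (F3) this event has probability at most $e^{-cL^2}$ under $p^*$. The worst-case mixing time on $Z^c$ is thus at least $L/8$ at every temperature. In contrast, for small $\beta$ Gibbs sampling mixes in time $O(\log L)$ \citep[Theorem~15.1]{levinperes}.

\end{document}
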